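# When does an optimal policy determine the target and the cemetery?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of reaching a target before leaving a bounded safe set, for a discrete-time system in dimension at least two. The drift is nonsingular, the noise is additive, Gaussian and nondegenerate, and the additive control lies in a smooth, positively curved convex body. We prove that the optimal actions on any set of positive measure where the control saturates determine the target and, for horizons of at least two steps, the safe set, up to null sets. The only exception occurs when these sets are rotationally symmetric about one point. Outside this case, and given saturation on a set of positive measure, no rolling-horizon policy is optimal, policy iteration never terminates unless it starts at an almost everywhere optimal policy, and no Blackwell optimal policy exists. For linear drift and convex sets we determine exactly when a saturating greedy policy is optimal. The proofs rest on a rigidity theorem for the level sets of Gaussian mixtures.

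## 1. Introduction

An optimal control problem can be read in two directions. In the direct one the objective is given and a policy is sought. For the objective of reaching a target $O$ before leaving a safe set $K$, whose complement is the cemetery, [Chatterjee et al., 2009] established a Bellman equation and the existence of an optimal stationary policy. Later work covers finite horizons [Summers and Lygeros, 2010], log-concavity for the related target-tube problem [Vinod and Oishi, 2021], and approximation [Kariotoglou et al., 2017; Schmid et al., 2026].

In the inverse direction, which goes back to [Kalman, 1964], the policy is given and the objective is sought. Here the general results stress ambiguity. Even the whole of an entropy-regularized optimal policy fixes the reward only up to shaping [Cao et al., 2021]. Active constraints add further ambiguity [Schlaginhaufen and Kamgarpour, 2023]. Safe demonstrations do not distinguish a failure set from its backward reachable tube [Qadri et al., 2025].

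This article asks when two different target-and-cemetery problems can have the same optimal actions. The question is suggested by the discussion in [Chatterjee et al., 2009, §3], which introduces finite-horizon and discounted variants of the problem and computes the greedy policy of a scalar Gaussian system with a bounded input. That policy turns out to be optimal for every horizon and every discount factor (§3.1). One would like to know how common such coincidences are.

Our main result says that for Gaussian systems in dimension at least two, with bounded safe sets and a smooth, positively curved action set, they require rotational symmetry as soon as the input saturates. Without that symmetry, an arbitrarily small patch of saturated optimal actions determines the target and, beyond horizon one, the cemetery. The sets may be arbitrary Borel sets, and the drift may be nonlinear.

This has consequences for the direct problem. In finite discounted models, long rolling horizons yield optimal policies [Shapiro, 1968], policy iteration terminates [Howard, 1960], and one policy is optimal for all discount factors near one [Blackwell, 1962]. Individual counterexamples outside that setting are well known [Piunovskiy, 2013]. We show that the counterparts of all three properties fail for *every* asymmetric problem in our class whose input saturates on a set of positive measure.

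A saturated action reveals only the direction of the gradient of a Gaussian convolution. We therefore need to know whether such a convolution is determined by its unlabelled level sets. The closest results known to us concern isothermic surfaces of the heat equation. They use information at all times [Magnanini and Sakaguchi, 2002; Magnanini and Marini, 2015] or along an infinite sequence of times [Kawakami and Sakaguchi, 2014], whereas we compare two solutions at a single time. We use the common right factors of [Eremenko and Rubel, 1996], together with theorems of Wiman and Pólya whose combination is a standard device in the factorization theory of entire functions.

The results are stated in §2. Examples in §3 show the role of the hypotheses, §4 contains the proofs, and §5 lists some open questions.

## 2. Main Results

### 2.1. Preliminaries

Unless stated otherwise, $d\ge2$. The terms "null" and "a.e." refer to Lebesgue measure. A *convex body* is a compact convex set with nonempty interior. We write $p\wedge q=0$ when the vectors $p,q$ are linearly dependent.

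Let $\gamma$ be the standard normal density and put $Pg:=\gamma*g$. Let $\mathcal G$ be the class of bounded nonnegative Borel functions that vanish outside a bounded set and are not zero a.e. The Fourier transform shows that $P$ is injective on $\mathcal G$, modulo null sets.

A function $g$ is *radial about $c$* if $g\circ R=g$ a.e. for every isometry $R$ that fixes $c$. The same term applies to sets, through their indicators, and to measures. By injectivity, $g\in\mathcal G$ is radial about $c$ exactly when $Pg$ is.

We consider the system
$$x_{t+1}=b(x_t)+a_t+w_t,\qquad x_t\in\mathbb R^d,\quad a_t\in A, \tag{2.1}$$
where the $w_t$ are independent standard normal vectors. Any nondegenerate covariance reduces to this case by a linear change of coordinates, and symmetry is then understood in the new coordinates.

**2.2. Assumption.**

(i) The drift $b$ is continuous and *nonsingular*: preimages of null sets are null.

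(ii) The action set $A$ is a convex body whose boundary is $C^2$ with positive Gauss curvature. ◇

For example, $b$ may be any $C^1$ map with a.e. nonzero Jacobian determinant, and $A$ any ellipsoid.

**2.3. Definition.** A *task* is a quadruple $\theta=(O,K,n,\alpha)$. Here $O\subseteq K$ are bounded Borel sets such that neither $O$ nor $K\setminus O$ is null, $n\in\{1,2,\dots,\infty\}$ is the horizon, and $\alpha\in\,]0,1]$ is the discount factor. If $\tau$ and $\tau'$ are the hitting times of $O$ and $\mathbb R^d\setminus K$, the task is to maximize
$$\mathsf E^\pi_x\bigl[\alpha^\tau\mathbf 1_{\{\tau<\tau',\ \tau\le n\}}\bigr] \tag{2.4}$$
over all policies $\pi$, which may be randomized and history-dependent. ◇

The problem of [Chatterjee et al., 2009] is the task $(O,K,\infty,1)$, and we denote its value by $V^\star$. Define
$$Mg(x):=\max_{a\in A}Pg(b(x)+a),\qquad v_0:=\mathbf 1_O,\qquad v_k:=\mathbf 1_O+\alpha\mathbf 1_{K\setminus O}\,Mv_{k-1}. \tag{2.5}$$
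The function $Mg$ is continuous. Since $\sup P\mathbf 1_K<1$, the time $\min\{\tau,\tau'\}$ is almost surely finite under every policy, and the recursion is a contraction on bounded Borel functions vanishing off $K$. Hence $v_k$ converges uniformly to a fixed point $v_\infty$. By standard dynamic programming, $v_n$ is the optimal value of (2.4) [Chatterjee et al., 2009; Hernández-Lerma and Lasserre, 1996].

**2.6. Definition.** For $g\in\mathcal G$, let $A_g(x)$ be the set of maximizers in the definition of $Mg(x)$.

- A state $x$ is *saturated for $g$* if $A_g(x)\subseteq\partial A$.
- A *lookahead policy for $g$* is a deterministic stationary policy $f^\infty$ with $f(x)\in A_g(x)$ on $K\setminus O$.
- For a task $\theta$ put $g_\theta:=v_{n-1}$, where $\infty-1=\infty$. The *optimal actions* of $\theta$ at $x\in K\setminus O$ are the elements of $A_{g_\theta}(x)$. They are the optimal first moves in (2.4). ◇

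When $n<\infty$, a lookahead policy for $g_\theta$ is a *rolling-horizon* policy. When $n=1$ it is a *greedy* policy.

### 2.2. Recovering a Task from Its Optimal Actions

The following theorem is the main result. It is proved in §4.2.

**2.7. Theorem.** *Let Assumption 2.2 hold, and let $\theta=(O,K,n,\alpha)$ and $\tilde\theta=(\tilde O,\tilde K,\tilde n,\tilde\alpha)$ be tasks for the system (2.1). Suppose there is a non-null set of states, saturated for $g_\theta$, at each of which the two tasks have an optimal action in common. Then at least one of the following holds.*

*(i) $g_\theta=g_{\tilde\theta}$ a.e., and $O=\tilde O$ up to a null set. Moreover, either $n=\tilde n=1$, or both horizons are at least $2$. In the latter case $K=\tilde K$ up to a null set, and $n=\tilde n$ if and only if $\alpha=\tilde\alpha$.*

*(ii) $g_\theta$ and $g_{\tilde\theta}$ are radial about a common point. So are $O$ and $\tilde O$, as well as $K$ if $n\ge2$ and $\tilde K$ if $\tilde n\ge2$.*

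In particular, among infinite-horizon tasks, a saturated patch of optimal actions of an asymmetric task determines the target, the cemetery and the discount factor. The analytic statement behind this involves no control theory.

**2.8. Theorem.** *Let $\mu,\tilde\mu$ be nonzero finite positive measures with compact support in $\mathbb R^d$, $d\ge2$. Suppose that $\nabla(\gamma*\mu)\wedge\nabla(\gamma*\tilde\mu)=0$ on a non-null set. Then $\mu$ and $\tilde\mu$ are proportional, or they are radial about a common point.*

### 2.3. Rolling Horizons, Policy Iteration and Greedy Policies

We return to the direct problem. Write $V^f(x)$ for the probability that $\tau<\tau'$ under $f^\infty$, starting from $x$.

**2.9. Theorem.** *Let Assumption 2.2 hold, and let $(O,K,\infty,1)$ be a task. Suppose that the states in $K\setminus O$ that are saturated for $V^\star$ form a non-null set. Suppose also that $V^\star$ is not radial about any point, as is the case when $O$ and $K$ are not radial about a common point. Then:*

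*(i) Let $g\in\mathcal G$ equal $1$ on $O$ and $0$ off $K$. Unless $g=V^\star$ a.e., every lookahead policy $f^\infty$ for $g$ takes a non-optimal action at a.e. state of $K\setminus O$ saturated for $V^\star$, and $\inf_{K\setminus O}(V^\star-V^f)>0$.*

*(ii) The conclusion of (i) holds for $g=g_\theta$ whenever $\theta=(O,K,n,\alpha)$ and $(n,\alpha)\ne(\infty,1)$. In particular it holds for every rolling-horizon policy.*

*(iii) Let $f_{k+1}^\infty$ be a lookahead policy for $V^{f_k}$, for $k\ge0$. Unless $V^{f_0}=V^\star$ a.e., we have $V^{f_k}<V^\star$ throughout $K\setminus O$ for every $k\ge1$.*

*(iv) From no initial state in $K\setminus O$ is there a Blackwell optimal policy, that is, one policy optimal for $(O,K,\infty,\alpha)$ for all $\alpha<1$ close to $1$.*

For convex sets and linear drift, the symmetric case can be resolved too. If $O$ is a convex body, then $P\mathbf 1_O$ is log-concave [Prékopa, 1973]. It is positive, analytic and tends to zero at infinity, so it is constant on no segment. Consequently it has exactly one critical point $c$, which is its maximizer, and the greedy policy is unique.

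**2.10. Theorem.** *Let $b(x)=Fx$ with $F$ invertible, let $A$ satisfy Assumption 2.2(ii), and let $O\subsetneq K$ be convex bodies. Suppose that $c-Fx\notin A$ for at least one $x\in K\setminus O$. Fix $\alpha\in\,]0,1]$. The following are equivalent:*

*(i) the greedy policy is optimal for $(O,K,\infty,\alpha)$ from some initial state in $K\setminus O$;*

*(ii) it is optimal for $(O,K,2,\alpha)$ from a.e. initial state;*

*(iii) it is optimal for every horizon, every discount factor and every initial state;*

*(iv) $O$ and $K$ are balls centered at $c$, the matrix $F$ is a scalar multiple of an orthogonal matrix, and $A$ is a ball centered at $c-Fc$.*

### 2.4. Fewer Inputs than States

For strictly convex sets, two inputs suffice in any dimension.

**2.11. Theorem.** *Let $E\subset\mathbb R^d$ be a subspace with $2\le\dim E<d$. Suppose that $b$ satisfies Assumption 2.2(i) and that $A\subset E$ satisfies Assumption 2.2(ii) relative to $E$. Define saturation by the relative boundary of $A$. Restrict attention to tasks in which $O$ and $K$ are strictly convex bodies and $O\subset\operatorname{int}K$. Then Theorems 2.7 and 2.9 remain true, with "radial about $c$" read as "invariant under all isometries that fix $c+E^\perp$ pointwise".*

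## 3. Discussion and Examples

### 3.1. Two cubes

Let $d\ge1$, $b(x)=x$, $O=\,]-1,1[^d$ and $K=[-3,3]^d$. Let $A$ be the cube $[-1,1]^d$ or a ball centered at the origin. With $d=1$ and $A=[-1,1]$, this is the example of [Chatterjee et al., 2009, §3.2]. We use a familiar symmetric-unimodality argument.

Call $g$ *monotone* if $g(x)\ge g(y)$ whenever $|x_i|\le|y_i|$ for all $i$. If $g\in\mathcal G$ is monotone, then so is $Pg$, and
$$y_i\,\partial_iPg(y)<0\qquad\text{whenever }y_i\ne0. \tag{3.1}$$
Indeed, as a function of $y_i$, $Pg$ is the one-dimensional Gaussian convolution of a mixture of indicators $\mathbf 1_{[-r,r]}$, and $\gamma(s+r)<\gamma(s-r)$ for $r,s>0$.

The function $Mg$ is monotone as well. Given $|x_i|\le|y_i|$ for all $i$, and $a\in A$, put $a_i':=-\operatorname{sgn}(x_i)\min\{|a_i|,|x_i|\}$. Then $a'\in A$ and $|x_i+a_i'|\le|y_i+a_i|$. Since $v_k=\max\{\mathbf 1_O,\alpha\mathbf 1_KMv_{k-1}\}$, all the $v_k$ and their limit $v_\infty$ are monotone.

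The two kinds of action set lead to opposite conclusions.

- Let $A=[-1,1]^d$. By (3.1), the action $a_i=-\operatorname{sgn}(x_i)\min\{1,|x_i|\}$ is optimal for all $n$ and $\alpha$. For $d=1$, the greedy policy computed in [Chatterjee et al., 2009] is therefore also the closed-form optimizer for all longer horizons.
- Let $d\ge2$ and let $A$ be the Euclidean unit ball. By (3.1), an interior maximizer requires $x+a=0$ and $|x|<1$. Every state of $K\setminus O$ is thus saturated. The cube $O$ is not radial, so Theorem 2.7 shows that, for fixed $\alpha$, any two horizons have disjoint sets of optimal actions at a.e. state. All conclusions of Theorem 2.9 apply.

### 3.2. The role of the hypotheses

The first case above shows that Assumption 2.2(ii) cannot simply be dropped.

Saturation is also needed: if $A$ in §3.1 is a ball containing $K$, then $a=-x$ is optimal for every horizon. It is a mild requirement, however. At an unsaturated state, $V^\star(x)$ is a critical value of $PV^\star$, and there are finitely many of these (§4.2). The saturation hypothesis of Theorem 2.9 therefore holds unless $V^\star$ takes only finitely many values outside a null set.

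The radial alternative does occur. For $b(x)=x$ and a centered ball $A$, the proof of Theorem 2.10 shows that all tasks whose sets are balls centered at the origin share one optimal policy.

Finally, one input is not enough. If $b(x)=x+10e_1$ and $A=[-1,1]e_1$, every task with $K\subseteq[-3,3]^d$ has the optimal action $-e_1$ at every state, by (4.6) below.

## 4. Proofs

### 4.1. Proof of Theorem 2.8

We begin with two classical theorems on entire functions of one variable and two lemmas.

**4.1. Proposition** (Wiman; see [Boas, 1954, Chapter 3]). *If $\phi$ is a nonconstant entire function of order less than $1/2$, then $\limsup_{r\to\infty}\min_{|w|=r}|\phi(w)|=\infty$.*

**4.2. Proposition** ([Pólya, 1926]). *If $\phi$ and $p$ are nonconstant entire functions and $\phi\circ p$ has finite order, then $p$ is a polynomial or $\phi$ has order zero.*

Common right factors of dependent entire functions are constructed in [Eremenko and Rubel, 1996]. We include a proof of the form we need.

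**4.3. Lemma.** *Let $u,\tilde u$ be nonconstant entire functions on $\mathbb C^d$ with $\nabla u\wedge\nabla\tilde u\equiv0$. Then $u=\phi\circ h$ and $\tilde u=\tilde\phi\circ h$ for some entire functions $h:\mathbb C^d\to\mathbb C$ and $\phi,\tilde\phi:\mathbb C\to\mathbb C$.*

*Proof.* Let $Y$ be the set of points $z$ at which the analytic set $\{u=u(z)\}$ is singular. Such points are critical for $u$, and $u$ is locally constant on its critical set. Thus $Y$ is locally the singular locus of one hypersurface, so it is analytic of codimension at least two. It follows that $X:=\mathbb C^d\setminus Y$ is simply connected and that holomorphic functions on $X$ extend to $\mathbb C^d$.

Near $z\in X$ there are holomorphic coordinates $\zeta$, centered at $z$, in which $u=u(z)+\zeta_1^k$. The hypothesis makes $\tilde u$ a function of $\zeta_1$ alone. Normalizing the resulting curve germ in $\mathbb C^2$, we can write $(u,\tilde u)=\omega_z\circ\chi$ near $z$. Here $\chi$ is a scalar holomorphic function with $\chi(z)=0$, and $\omega_z:(\mathbb C,0)\to\mathbb C^2$ is an injective holomorphic germ, unique up to reparametrization.

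Injective germs with nonconstant first component, modulo reparametrization, form a one-dimensional complex manifold $\mathcal S$. This is the classical space of function elements [Weyl, 1955], with charts $t\mapsto[\omega(t+\cdot)]$. Evaluation at $0$ is a holomorphic map $\mathrm{ev}:\mathcal S\to\mathbb C^2$. The map $z\mapsto[\omega_z]$ is given in a chart by $\chi$, so it is holomorphic, and its composition with $\mathrm{ev}$ is $(u,\tilde u)$.

Lift this map to a map $h$ from $X$ into the universal cover of the relevant component of $\mathcal S$. The cover is not the sphere, since $\mathrm{ev}$ is nonconstant on that component. It is therefore the disc or the plane, and $h$ extends to a nonconstant entire function. Liouville's theorem excludes the disc. Take $(\phi,\tilde\phi)$ to be $\mathrm{ev}$ composed with the covering map. ∎

**4.4. Lemma.** *An entire function $G$ of exponential type on $\mathbb C$ that is $O(e^{-\varepsilon t^2})$ on $\mathbb R$, for some $\varepsilon>0$, vanishes identically.*

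*Proof.* The Fourier transform of $G|_{\mathbb R}$ is entire because of the decay. It has compact support by the Paley–Wiener theorem. Hence it is zero. ∎

*Proof of Theorem 2.8.* The function $u:=\gamma*\mu$ extends to $\mathbb C^d$ as
$$u(z)=e^{-z\cdot z/2}L(z),\qquad L(z):=\int e^{z\cdot\xi}\gamma(\xi)\,\mu(d\xi),$$
where the dot product is bilinear. If $\mu$ is supported in $\{|\xi|\le R\}$, then
$$|L(z)|\le Ce^{R|z|}\ \text{ on }\mathbb C^d,\qquad \log u(x)=-\tfrac12|x|^2+O(1+|x|)\ \text{ on }\mathbb R^d. \tag{4.5}$$
Differentiating under the integral gives, for real $x$,
$$\nabla u(x)=u(x)\bigl(\bar\xi(x)-x\bigr),\qquad \bar\xi(x)\in\operatorname{conv}\operatorname{supp}\mu. \tag{4.6}$$
The same statements hold for $\tilde u:=\gamma*\tilde\mu$ and the corresponding function $\tilde L$.

The $2\times2$ minors of $(\nabla u,\nabla\tilde u)$ are entire and vanish on a non-null subset of $\mathbb R^d$. They therefore vanish identically. Lemma 4.3 gives $u=\phi\circ h$ and $\tilde u=\tilde\phi\circ h$, with all three factors nonconstant.

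*Case 1: $h$ is bounded on $\mathbb R^d$.* Consider the cluster set
$$\bigcap_{r>0}\overline{h(\{x\in\mathbb R^d:|x|>r\})}.$$
Since $d\ge2$, it is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected. Both $\phi$ and $\tilde\phi$ vanish on it, because $u$ and $\tilde u$ tend to zero at real infinity. It is therefore a single point $w_0$, and $h(x)\to w_0$ as $|x|\to\infty$.

Let $k,\tilde k\ge1$ be the orders of the zeros of $\phi,\tilde\phi$ at $w_0$. By (4.5), as $|x|\to\infty$,
$$k\log|h(x)-w_0|=-\tfrac12|x|^2+O(|x|).$$
The same holds with $\tilde k$ in place of $k$, so $k=\tilde k$. Thus $\tilde\phi/\phi$ is holomorphic near $w_0$, with some value $\lambda$ at $w_0$, and
$$\tilde u(x)/u(x)-\lambda=O(|h(x)-w_0|)=O\bigl(e^{-|x|^2/(3k)}\bigr).$$
The function $\tilde L-\lambda L$ is then of exponential type and is $O(e^{-|x|^2/(4k)})$ on $\mathbb R^d$. Lemma 4.4, applied along each real line through the origin, gives $\tilde L=\lambda L$. Hence $\tilde u=\lambda u$, and taking Fourier transforms gives $\tilde\mu=\lambda\mu$.

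*Case 2: $h$ is unbounded on $\mathbb R^d$.* The connected set $h(\mathbb R^d)$ meets every large circle about the origin, and $|\phi|\le\sup_{\mathbb R^d}u$ on this set. By Proposition 4.1, $\phi$ has order at least $1/2$.

Fix a real unit vector $e$ and put $p(t):=h(te)$ for $t\in\mathbb C$. By (4.5), the function $\phi(p(t))=u(te)$ is nonconstant and has order at most two. Proposition 4.2 shows that $p$ is a polynomial, say of degree $k\ge1$.

We claim that $k\le2$. Suppose that $k\ge3$. For $t\in\mathbb C$ let $t_1,\dots,t_k$ be the roots of $p(\cdot)-p(t)$, with multiplicity. They satisfy $|t_j|\le C(1+|t|)$. The sum $\sum_jt_j^2$ depends only on the three leading coefficients of this polynomial, so it is independent of $t$. Since $u(t_je)=u(te)$ for every $j$,
$$|u(te)|^k=\Bigl|e^{-\frac12\sum_jt_j^2}\Bigr|\prod_{j=1}^k|L(t_je)|\le C'e^{C'|t|}.$$
Thus $t\mapsto u(te)$ is of exponential type. By (4.5) and Lemma 4.4 it vanishes, which contradicts $u>0$. The claim follows.

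The homogeneous components of $h$ of degree at least three therefore vanish on $\mathbb R^d$, and hence identically. So $\nabla h(x)=Hx+\ell$ for a complex symmetric matrix $H$ and a complex vector $\ell$. For real $x$ with $|x|>R$, (4.6) shows that $\nabla u=\phi'(h)\nabla h$ is nonzero, and so
$$(Hx+\ell)\wedge\bigl(x-\bar\xi(x)\bigr)=0. \tag{4.7}$$
Put $x=te$, divide by $t^2$, and let $t\to+\infty$. We obtain $He\wedge e=0$ for every real $e$, so $H=\beta I$ with $\beta\in\mathbb C$.

If $\beta=0$, dividing by $t$ instead gives $\ell\wedge e=0$ for all real $e$. As $d\ge2$, this forces $\ell=0$, which is impossible because $h$ is nonconstant. Thus $\nabla h(x)=\beta(x-c)$ with $\beta\ne0$ and $c\in\mathbb C^d$.

Divide (4.7) by $\beta$ and take imaginary parts. This gives $\operatorname{Im}c\wedge(x-\bar\xi(x))=0$, and the same limit shows that $\operatorname{Im}c=0$. Hence $h(x)=\frac\beta2|x-c|^2+h(c)$ on $\mathbb R^d$. Both $u$ and $\tilde u$ are radial about $c$, and so are $\mu$ and $\tilde\mu$. ∎

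### 4.2. Proof of Theorem 2.7

**4.8. Proposition** ([Souček and Souček, 1972]). *A real-analytic function takes only finitely many values at its critical points in any compact set.*

By (4.6), the critical points of $Pg$ form a bounded set when $g\in\mathcal G$. Thus $Pg$ has finitely many critical values.

For $g,\tilde g\in\mathcal G$, let $D(g,\tilde g)$ be the set of $p\in\mathbb R^d$ such that all maximizers of $a\mapsto Pg(p+a)$ on $A$ lie in $\partial A$, and one of them also maximizes $a\mapsto P\tilde g(p+a)$. This is a Borel set. Indeed, having a common maximizer is a closed condition on $p$, and having an interior maximizer is an $F_\sigma$ condition.

**4.9. Lemma.** *Let Assumption 2.2(ii) hold. If $D(g,\tilde g)$ is not null, then $\nabla Pg\wedge\nabla P\tilde g\equiv0$.*

*Proof.* Write $u=Pg$ and $\tilde u=P\tilde g$. For a critical value $\kappa$ of $u$, let $N_\kappa$ be the Borel set of those $p$ for which $p+A$ meets $\{u=\kappa\}$ but $p+\operatorname{int}A$ does not.

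Let $p\in N_\kappa$, and choose $y\in p+A$ with $u(y)=\kappa$. The open convex set $y-\operatorname{int}A$ is disjoint from $N_\kappa$ and has $p$ in its closure. So $p$ is not a density point of $N_\kappa$. By Lebesgue's density theorem, $N_\kappa$ is null.

Now take $p\in D(g,\tilde g)\setminus\bigcup_\kappa N_\kappa$. Let $a$ be a common maximizer and put $y:=p+a$. Then $\nabla u(y)\ne0$, for otherwise $p\in N_{u(y)}$. Both $\nabla u(y)$ and $\nabla\tilde u(y)$ lie on the outer normal ray of $A$ at $a$. Hence $y$ belongs to
$$Z:=\{\nabla u\ne0,\ \nabla u\wedge\nabla\tilde u=0\},$$
and $p=y-\sigma\bigl(\nabla u(y)/|\nabla u(y)|\bigr)$, where $\sigma$ is the inverse of the Gauss map of $\partial A$.

By Assumption 2.2(ii), $\sigma$ is $C^1$. The image of $Z$ under a $C^1$ map defined on the open set $\{\nabla u\ne0\}$ thus contains a non-null set. So $Z$ is not null, and analyticity finishes the proof. ∎

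**4.10. Lemma.** *Let Assumption 2.2 hold and let $g,\tilde g\in\mathcal G$. Suppose that $A_g(x)\cap A_{\tilde g}(x)\ne\emptyset$ on a non-null set of states saturated for $g$. Then $\tilde g=\lambda g$ a.e. for some $\lambda>0$, or $g$ and $\tilde g$ are radial about a common point.*

*Proof.* These states lie in $b^{-1}(D(g,\tilde g))$, so $D(g,\tilde g)$ is not null. Apply Lemma 4.9 and Theorem 2.8. ∎

**4.11. Lemma.** *On $K\setminus O$, the value $v_k$ is strictly increasing in $k\in\{0,1,\dots,\infty\}$. For $1\le k\le\infty$ it lies in $]0,1[$ there, and it is strictly increasing in $\alpha$.*

*Proof.* The bounds follow from $0<M\mathbf 1_O\le Mv_{k-1}\le M\mathbf 1_K<1$.

If $\tilde g-g\in\mathcal G$, then $P\tilde g>Pg$ everywhere, and so $M\tilde g>Mg$. Since $K\setminus O$ is not null and $v_1>v_0$ on it, induction gives $v_k<v_{k+1}\le v_\infty$ there.

Induction and passage to the limit show that every $v_k$ is nondecreasing in $\alpha$. The factor $\alpha$ in (2.5) makes the dependence strict. ∎

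*Proof of Theorem 2.7.* Apply Lemma 4.10 to $g_\theta$ and $g_{\tilde\theta}$. By Lemma 4.11, $\{g_\theta=1\}=O$. The set $\{g_\theta>0\}$ equals $O$ if $n=1$ and $K$ if $n\ge2$. The radial alternative therefore gives (ii).

In the other alternative $\lambda=1$, since both functions have essential supremum $1$. Comparing their level sets gives $O=\tilde O$ up to a null set. It also shows that $n=1$ exactly when $\tilde n=1$, and that otherwise $K=\tilde K$ up to a null set.

In the last case, changing the sets by null sets changes each $v_k$ only on a null set. So if exactly one of the equalities $n=\tilde n$ and $\alpha=\tilde\alpha$ held, Lemma 4.11 would contradict $g_\theta=g_{\tilde\theta}$ a.e. ∎

### 4.3. Proofs of the results in §2.3

**4.12. Lemma.** *Let $W$ be the value of $f^\infty$ in the task $(O,K,\infty,\alpha)$. If $f(x)$ is non-optimal on a non-null subset of $K\setminus O$, then $\inf_{K\setminus O}(v_\infty-W)>0$.*

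*Proof.* For $x\in K\setminus O$ and $y=b(x)+f(x)$, the Markov property gives $W(x)=\alpha PW(y)$. Hence
$$v_\infty(x)-W(x)=\alpha\bigl[Mv_\infty(x)-Pv_\infty(y)\bigr]+\alpha P(v_\infty-W)(y).$$
Both terms are nonnegative, and the first is positive on a non-null set. So $v_\infty-W\in\mathcal G$. The function $P(v_\infty-W)$ then has a positive minimum on the compact set $b(\overline K)+A$, which bounds the second term from below. ∎

*Proof of Theorem 2.9.* (i) The function $V^\star$ is not radial. It is not proportional to $g$ either, since both equal $1$ on $O$ and they differ on a non-null set. By Lemma 4.10,
$$A_{V^\star}(x)\cap A_g(x)=\emptyset\quad\text{for a.e. state }x\text{ saturated for }V^\star. \tag{4.13}$$
Now apply Lemma 4.12.

(ii) By Lemma 4.11, $g_\theta<V^\star$ on $K\setminus O$, so (i) applies.

(iii) Apply (i) inductively with $g=V^{f_k}$.

(iv) We first record the necessity of conserving actions, as in [Chatterjee et al., 2009, §2.3]. Let $\pi$ be optimal from $x\in K\setminus O$ for $(O,K,\infty,\alpha)$. Condition on the history up to and including $a_1$. On $\{x_1\in K\setminus O\}$, the conditional expected reward is at most
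$$\alpha^2Pv_\infty(b(x_1)+a_1)\le\alpha v_\infty(x_1).$$
Elsewhere it equals $\alpha v_\infty(x_1)$. Since $\mathsf E^\pi_x[\alpha v_\infty(x_1)]\le v_\infty(x)$, optimality forces $a_1\in A_{v_\infty}(x_1)$ almost surely on $\{x_1\in K\setminus O\}$.

A Blackwell optimal policy is optimal for some $\alpha<1$, and by monotone convergence it is also optimal for $\alpha=1$. The state $x_1$ has an everywhere positive density. These two tasks would therefore share an optimal action at a.e. state of $K\setminus O$. By Lemma 4.11, this contradicts (4.13) with $g$ the discounted value. ∎

*Proof of Theorem 2.10.* Let $f$ be the greedy selector and $B$ the closed unit ball. Put
$$A':=A+Fc-c,\qquad \delta(\xi):=\operatorname{dist}(-F\xi,A').$$
Thus $\delta(\xi)$ is the least distance from $c$ at which the mean of the next state can be placed, starting from $c+\xi$. Clearly (iii) implies (i) and (ii).

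Suppose that (iv) holds. Then $A'=rB$ and $|F\xi|=\beta|\xi|$ for some $r,\beta>0$, so $\delta(\xi)=(\beta|\xi|-r)^+$. If $g\in\mathcal G$ is a nonincreasing function of $|x-c|$, then $Pg$ is a strictly decreasing one, by (3.1). Hence $A_g(x)=\{f(x)\}$, and $Mg$ is a nonincreasing function of $|x-c|$. By induction this applies to every $v_k=\max\{\mathbf 1_O,\alpha\mathbf 1_KMv_{k-1}\}$, and so also to $v_\infty$, whatever the discount factor. This proves (iii).

Suppose that (i) or (ii) holds, and let $n=\infty$ or $n=2$ accordingly. Then $f(x)$ is an optimal action of $(O,K,n,\alpha)$ at a.e. $x\in K\setminus O$. In case (i) this follows from Lemma 4.12, and in case (ii) from (2.5).

The open set $\{x\notin O:c-Fx\notin A\}$ meets the convex body $K$, so it meets $K$ in a non-null set. Its points are saturated for $\mathbf 1_O$, because $c$ is the only critical point of $P\mathbf 1_O$. Apply Theorem 2.7 to the horizons $1$ and $n$. Alternative (i) there is impossible, so $O$, $K$ and $g:=v_{n-1}$ are radial about one point. Thus $O$ and $K$ are concentric balls. Their center maximizes $P\mathbf 1_O$, so it is $c$.

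It remains to identify $F$ and $A$. Let $g_0:=v_\infty$ if $n=\infty$, and $g_0:=v_0$ if $n=2$. In both cases $Pg_0(y)=U(|y-c|)$ for a nonconstant real-analytic function $U$ on $\mathbb R$. The greedy action places the mean as close to $c$ as possible, and it maximizes $Pg_0$ at a.e. state. Therefore
$$g(c+\xi)=\alpha\,U(\delta(\xi))$$
for a.e. $\xi$ in the open shell $(\operatorname{int}K\setminus O)-c$. Both sides are continuous there, so the identity holds throughout the shell. The fibers of $U$ are discrete and spheres are connected. Hence $\delta$ is constant on each sphere about the origin in the shell.

By hypothesis, $\delta>0$ on a nonempty open part of the shell. Choose two radii $\rho_1\ne\rho_2$ in the shell at which $\delta$ takes values $s_1,s_2>0$. The set $\{\delta=s_i\}$ is the boundary of the convex body $-F^{-1}(A'+s_iB)$. It contains the sphere of radius $\rho_i$, so this body is $\rho_iB$. Taking support functions,
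$$\max_{a\in A'}a\cdot e+s_i=\rho_i|F^{\mathsf T}e|\qquad(|e|=1,\ i=1,2).$$
Subtraction shows that $|F^{\mathsf T}e|$ is independent of $e$, so $F$ is a multiple of an orthogonal matrix. The support function of $A'$ is then constant, so $A'$ is a ball centered at the origin. This is (iv). ∎

### 4.4. Proof of Theorem 2.11

The proofs of Theorems 2.7 and 2.9 use the shape of $A$ only through Lemma 4.10. It suffices to prove that lemma, with the new meaning of "radial", for the pairs to which it is applied:

(a) $(g,\tilde g)=(g_\theta,g_{\tilde\theta})$;

(b) $g=V^\star$, with $\tilde g\in\mathcal G$ vanishing off $K$.

Write points as $(y,\eta)\in E\times E^\perp$, and put
$$g_\eta(y):=\int_{E^\perp}g(y,s)\gamma(\eta-s)\,ds.$$
Define $\tilde g_\eta$ likewise. Then $Pg(\cdot,\eta)$ is the Gaussian convolution of $g_\eta$ in $E$.

As before, $D(g,\tilde g)$ is not null. By Fubini's theorem, its slice $D(g_\eta,\tilde g_\eta)$ is non-null in $E$ for a non-null set of $\eta$. By Lemma 4.9 in $E$, the $y$-gradients of $Pg$ and $P\tilde g$ are dependent on those slices, and hence everywhere by analyticity. Theorem 2.8 now shows that, for each $\eta$, the functions $g_\eta$ and $\tilde g_\eta$ are proportional or radial about a common point $c(\eta)\in E$.

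The set of $\eta$ for which $Pg(\cdot,\eta)$ and $P\tilde g(\cdot,\eta)$ are not proportional is open. Suppose that it is nonempty. On this set, $c(\eta)$ is the centroid of $\{g_\eta>0\}$, which does not depend on $\eta$; call it $c$. For each isometry fixing $c+E^\perp$ pointwise, $Pg$ and $P\tilde g$ are then invariant on an open set, and hence everywhere. This is the radial alternative.

Otherwise, for every $\eta$ we have $\tilde g_\eta=\lambda(\eta)g_\eta$ a.e., with $\lambda(\eta)>0$. We must show that $\lambda$ is constant. In case (a) let $S:=\{g>0\}$ and $\tilde S:=\{\tilde g>0\}$. In case (b) let $S=\tilde S:=K$. These are strictly convex bodies. They have the same projection $\Pi$ on $E$, which in case (a) follows from proportionality. Moreover $g_0>0$ on $\operatorname{int}\Pi$.

Fix $y_*\in\partial\Pi$. By strict convexity, the fibers of $S$ and $\tilde S$ over $y_*$ are single points $s_*,\tilde s_*\in E^\perp$. By compactness, the fibers over $y$ shrink to these points as $y\to y_*$.

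Fix $\eta$, and let $y\to y_*$ through points of $\operatorname{int}\Pi$ at which proportionality holds for both $\eta$ and $0$. The ratio $g_\eta(y)/g_0(y)$ is an average of $e^{\eta\cdot s-|\eta|^2/2}$ over the fiber, so it tends to $e^{\eta\cdot s_*-|\eta|^2/2}$. The same holds for $\tilde g$ with $\tilde s_*$. Therefore
$$\lambda(\eta)=\lambda(0)e^{\eta\cdot q},\qquad q:=\tilde s_*-s_*\in E^\perp.$$
In case (b), $q=0$ and we are done.

In case (a), we have $P\tilde g(z)=\lambda(0)e^{q\cdot z}Pg(z)$. The identity
$$e^{q\cdot z}\gamma(z-\xi)=e^{q\cdot\xi+|q|^2/2}\gamma(z-\xi-q)$$
and the injectivity of $P$ give, for some $C>0$,
$$\tilde g(\xi+q)=Ce^{q\cdot\xi}g(\xi)\quad\text{a.e.} \tag{4.14}$$
In particular $\tilde S=S+q$.

Let $J$ be the set of interior points of $S$ near which $g$ does not agree a.e. with any continuous function, and define $\tilde J$ likewise. By (4.14), $\tilde J=J+q$. If $n=1$, then $J=\emptyset$ and $S=O$. If $n\ge2$, then $J=\partial O$, because $Mv_{n-2}$ is continuous and less than $1$, and $O\subset\operatorname{int}K$. The same description applies to $\tilde\theta$. In either case it follows that $\tilde O=O+q$. Now (4.14) gives $Ce^{q\cdot\xi}=1$ a.e. on $O$, so $q=0$. ∎

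## 5. Conclusions and Future Work

For the Gaussian systems and bounded safe sets considered here, different target-and-cemetery problems share saturated optimal actions on a non-null set only if their continuation values agree or are symmetric about a common center or axis. The policy therefore identifies the problem in the asymmetric case, and for the same reason finite lookahead cannot reproduce the optimal policy exactly.

These are exact statements and carry no stability estimate. Since they use analytic continuation, we expect recovery of the sets from noisy actions to be ill-conditioned. Quantifying this is a natural next question. Unbounded safe sets, non-Gaussian noise, and the classification of optimal greedy policies for polytopic action sets are not settled here.
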